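\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{construction}[theorem]{Construction}

\newcommand{\ad}{\mathit{ad}}
\newcommand{\co}{\mathit{co}}
\newcommand{\pr}{\mathit{pr}}
\newcommand{\gr}{\mathit{gr}}
\newcommand{\stb}{\mathit{stb}}
\newcommand{\mc}{\mathit{mc}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\Th}{\mathit{Th}}
\newcommand{\Att}{\mathrm{Att}}
\newcommand{\Sup}{\mathrm{Sup}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
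\newcommand{\conf}{\mathrel{\#}}
\newcommand{\gate}[1]{\mathsf{#1}}

\title{Two Supports and No Premises:\\ Bipolar Instantiations of Finite Non-flat ABA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-flat assumption-based argumentation (ABA) is known to translate into bipolar
argumentation frameworks (BAFs) under complete, grounded and stable semantics.
For admissible and preferred semantics, the known instantiations go beyond BAFs:
they use premises, or collective attacks and supports. We show that neither is
needed if auxiliary arguments are allowed. For every ABA framework with a finite
number $n$ of assumptions there is a single BAF with only two support edges whose
extensions, restricted to the assumptions, are those of the ABA framework under
all five semantics. Here the empty set, which is admissible in every BAF, is
disregarded under admissible and preferred semantics. Under the other three
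semantics the correspondence is one-to-one. Such a BAF can be computed in
polynomial time from the known instantiation. A second construction, which is
not efficient, needs only $O(2^{n/2}n^{-1/4})$ arguments; the previous bound was
$2^n$ times the size of the language. In the worst case our bound is optimal up
to a constant factor, one support edge is not enough, and the correspondence
cannot be one-to-one for admissible or preferred semantics.
\end{abstract}

\section{Introduction}

Structured argumentation builds arguments from a knowledge base, while abstract
argumentation evaluates a graph without looking inside its nodes. Instantiations
connect the two. They show which abstract relations account for a structured
formalism, and they make abstract solvers available for it. In assumption-based
argumentation (ABA)~\cite{BDKT97}, the \emph{flat} frameworks, whose rules do not
derive assumptions, have long been understood in terms of Dung's argumentation
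frameworks (AFs)~\cite{Dung95}.

The general, \emph{non-flat} case was first instantiated by Ulbricht, Potyka,
Rapberger and Toni~\cite{UPRT24}. They turn an ABA framework (ABAF) into a bipolar
framework (BAF), a graph with attack and support edges, and prove that complete,
grounded and stable extensions are preserved. For admissible and preferred
semantics they attach premises to the arguments and let the semantics consult
them. Berthold, Rapberger and Ulbricht~\cite{BRU24} avoid premises by letting
\emph{sets} of arguments attack and support. To our knowledge, no instantiation by
plain BAFs covers these two semantics. The difficulty is visible in a very small
framework.

\begin{example}\label{ex:train}
A traveller may assume that her train is punctual ($a$), that the platforms are
adjacent ($b$), and that she will catch her connection ($c$). The only rule is
$c\leftarrow a,b$, and nothing is attacked. Every set of assumptions is admissible
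except $\{a,b\}$, which is not closed under the rule. In a BAF, however, the union
of two admissible sets is admissible as soon as it is conflict-free. So the
representatives of $\{a\}$ and $\{b\}$ have to be in conflict. Yet each of them has
to grow into a representative of the only preferred set, $\{a,b,c\}$.
\end{example}

We reconcile these requirements by letting an extension of the BAF describe a
\emph{chain} $S_1\subsetneq\dots\subsetneq S_k$ of admissible sets. The chains
$(\{a\})$ and $(\{b\})$ exclude each other, but both can be prolonged by $\{a,b,c\}$.
Auxiliary arguments verify each member of the chain, using attacks only. Two
support edges then single out the complete extensions.

For ABAFs with a finite number $n$ of assumptions, we prove the following.
\begin{itemize}
\item One BAF with two support edges captures admissible, complete, preferred,
grounded and stable semantics at once, under the BAF semantics of~\cite{UPRT24}.
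Extensions are read off by discarding the auxiliary arguments, and the empty
extension is ignored for admissible and preferred semantics. For these two
together with stable semantics, even a Dung AF suffices (Theorem~\ref{th:main}).
\item Such a BAF is computable in polynomial time from the instantiation
of~\cite{UPRT24}. Thus premises can be eliminated at polynomial cost.
\item Without regard to running time, $O(2^{n/2}n^{-1/4})$ arguments suffice,
whatever the language $\cL$ and the rules. The best previous bound we know of is
$2^n|\cL|$, for complete-based semantics~\cite{LRTUW24}.
\item In the worst case, the order of this bound and the number of supports are
optimal. Moreover, the correspondence, which is one-to-one for complete, grounded
and stable semantics, cannot be so for the other two (Theorem~\ref{th:limits}).
\end{itemize}
The proofs are given in the appendix.

\section{Background}\label{sec:background}

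\paragraph{Abstract Argumentation.}
We use the semantics of~\cite{UPRT24}. A \emph{BAF} $\cF=(A,\Att,\Sup)$ consists of
a finite set of arguments and two binary relations on it, attack and support. It
is an \emph{AF} if $\Sup=\emptyset$. A set attacks whatever its members attack, and
it is attacked if one of its members is. It is \emph{conflict-free} if it does not
attack itself, and \emph{closed} if it contains everything its members support. We
write $\cl(x)$ for the least closed set containing $x$. A set $E$ \emph{defends} $x$
if it attacks every closed set that attacks $x$, and $\Gamma(E)$ is the set of
arguments defended by $E$. A closed and conflict-free set $E$ is
\begin{itemize}[nosep]
\item \emph{admissible} ($\ad$) if $E\subseteq\Gamma(E)$;
\item \emph{preferred} ($\pr$) if it is $\subseteq$-maximal among the admissible sets;
\item \emph{complete} ($\co$) if $E=\Gamma(E)$;
\item \emph{stable} ($\stb$) if it attacks every argument outside $E$.
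\end{itemize}
The \emph{grounded} extension ($\gr$) is the intersection of the complete ones, and
$\emptyset$ if there are none. We write $\sigma(\cF)$ for the set of
$\sigma$-extensions. On AFs these are Dung's semantics.

\paragraph{Assumption-based Argumentation.}
An \emph{ABAF} $D=(\cL,\cR,\cA,\overline{\phantom{a}})$ consists of a language $\cL$,
rules $p\leftarrow p_1,\dots,p_k$ over $\cL$, a non-empty set $\cA\subseteq\cL$ of
assumptions, and a contrary $\overline a\in\cL$ for each $a\in\cA$. Throughout,
$n=|\cA|$ is finite; $\cL$ and $\cR$ are arbitrary. We put
$\beta_n=\binom{n}{\lfloor n/2\rfloor}=\Theta(2^n/\sqrt n)$.

An \emph{argument} $T\vdash p$ is a finite derivation tree for $p$ whose leaves use
exactly the assumptions in $T$; we identify it with the pair $(T,p)$. For
$S\subseteq\cA$, let $\Th(S)$ be the set of conclusions of arguments $T\vdash p$ with
$T\subseteq S$. Then $\cl(S)=\Th(S)\cap\cA$, and $S$ is \emph{closed} if $S=\cl(S)$. The
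ABAF is \emph{flat} if all sets are closed. A set $S$ \emph{attacks} $a$, and every
set containing $a$, if $\overline a\in\Th(S)$. With these notions of attack and
closure, conflict-freeness, defense, the operator $\Gamma_D$ and the five semantics
are defined word for word as for BAFs.

The operators $\Th$ and $\Gamma_D$ are monotone, $\cl(S)$ is the least closed superset
of $S$, and intersections of closed sets are closed. Every stable set $S$ is
complete and preferred. Indeed, a set attacking $S$ has a member outside $S$, which
$S$ attacks; being closed and conflict-free, $S$ defends nothing that it attacks; and
no proper superset of $S$ is conflict-free.

\paragraph{Instantiations.}
The following notion covers the way extensions are read off both
in~\cite{UPRT24} and in this paper.

\begin{definition}\label{def:capture}
A \emph{labelled BAF} for $D$ is a BAF $\cF$ with a map $\lambda\colon A\to2^{\cA}$. Let
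$\lambda(E)=\bigcup_{x\in E}\lambda(x)$. It \emph{captures} $\sigma$ if every
$S\in\sigma(D)$ equals $\lambda(E)$ for some $E\in\sigma(\cF)$, and
$\lambda(E)\in\sigma(D)$ for every $E\in\sigma(\cF)$, except possibly for $E=\emptyset$
when $\sigma\in\{\ad,\pr\}$.
\end{definition}

Unlike premises, labels play no role in the semantics of $\cF$. The exception
cannot be avoided: $\emptyset$ is admissible in every BAF, whereas an ABAF with the
facts $a\leftarrow$ and $\overline a\leftarrow$ has no admissible set.

The BAF $\cF_D$ of~\cite{UPRT24} consists of all arguments $T\vdash p$, labelled by
$T$. It captures $\co$, $\gr$ and $\stb$, and an extension $S$ of $D$ corresponds to
$\{x\mid\lambda(x)\subseteq S\}$. Our first construction takes these arguments as its
input, or any subset of them that retains the following information.

\begin{definition}
A finite set $\cK$ of arguments of $D$ is a \emph{basis} if for all $S\subseteq\cA$:
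\begin{enumerate}[label=(B\arabic*),nosep]
\item if $a\in S$ for all $(T\vdash a)\in\cK$ with $a\in\cA$ and $T\subseteq S$, then $S$ is closed;
\item if $S$ is closed and attacks $a$, then $(T\vdash\overline a)\in\cK$ for some $T\subseteq S$.
\end{enumerate}
\end{definition}

The arguments of $\cF_D$ that conclude an assumption or a contrary form a basis.
If $\cR$ is finite and all rule bodies consist of assumptions, then, by induction on
derivation trees, so do the rules together with the arguments $\{a\}\vdash a$.

\section{Demands in Bipolar AFs}\label{sec:demands}

We first isolate the part of the construction that deals with BAF semantics. It
starts from a simple kind of constraint system.

\begin{definition}
A \emph{demand system} $\Theta=(P,\#,\Delta)$ consists of a finite set $P$ of
\emph{tokens}, a symmetric and irreflexive \emph{conflict} relation $\#$ on $P$, and a
set $\Delta$ of pairs $(x,H)$ with $x\in P$ and $H\subseteq P$, read as ``$x$ \emph{demands}
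$H$''. A \emph{model} is a set $M\subseteq P$ without conflicting tokens such that
$H\cap M\neq\emptyset$ whenever $(x,H)\in\Delta$ and $x\in M$. A \emph{marking} consists of
three distinct tokens $w,y,s$ such that every model containing $s$ is
$\subseteq$-maximal, contains $w$, and does not contain $y$.
\end{definition}

The token $w$ will be required for completeness, $y$ will prevent it, and $s$ will
signal stability.

\begin{construction}\label{con:baf}
Let $\Theta$ be a demand system with a marking. The arguments of $\cF_\Theta$ are the
tokens, a \emph{shadow} $\hat x$ for each token $x\neq s$, the \emph{guards} $x^\circ$
($x\in P$) and $d_\delta$ ($\delta\in\Delta$), and two further arguments $u,z$. Every guard
attacks itself. The remaining attacks are as follows.
\begin{enumerate}[nosep]
\item Conflicting tokens attack each other, and so do $x$ and $\hat x$.
\item For $x\neq s$, both $x$ and $\hat x$ attack $x^\circ$, and $x^\circ$ attacks $x$ and $s$.
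\item The token $s$ attacks $s^\circ$, and $s^\circ$ attacks $s$ and all shadows.
\item For $\delta=(x,H)$, the guard $d_\delta$ attacks $x$. It is attacked by the members of
$H$ and, if $x\neq s$, by $\hat x$.
\item The shadow $\hat y$ attacks $z$.
\end{enumerate}
The support relation is $\{(u,w),(z,s^\circ)\}$. Deleting $u$ and $z$ gives the AF $\cF_\Theta^-$.
\end{construction}

There are $3|P|+|\Delta|+1$ arguments. Conflicts cost none, which will matter for the
size bound. The two supports have opposite purposes. Since $u$ is unattacked,
every complete extension contains $w$. Since $z$ supports a self-attacker, no complete
extension may defend $z$, and this rules out $y$. For a model $M$, put
\[
E_M^-=\begin{cases}M\cup\{\hat x\mid x\in P\setminus M\}&\text{if }s\in M,\\ M&\text{otherwise,}\end{cases}
\qquad
E_M=\begin{cases}E_M^-\cup\{u\}&\text{if }w\in M,\\ E_M^-&\text{otherwise.}\end{cases}
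\]

\begin{proposition}\label{prop:demands}
With $M$ ranging over the models of $\Theta$, the admissible sets of $\cF_\Theta$ are
exactly the sets $E_M^-$ and $E_M$, and
\begin{align*}
\co(\cF_\Theta)&=\{E_M\mid w\in M,\ y\notin M\},\\
\stb(\cF_\Theta)&=\{E_M\mid s\in M\},\\
\pr(\cF_\Theta)&=\{E_M\mid M\text{ is a $\subseteq$-maximal model}\}.
\end{align*}
The statements about $\ad$, $\stb$ and $\pr$ also hold for $\cF_\Theta^-$, with $E_M^-$ in
place of $E_M$.
\end{proposition}

\section{Instantiated BAFs without Premises}\label{sec:main}

This section is devoted to our main result.

\begin{theorem}\label{th:main}
Let $D$ be an ABAF with $n$ assumptions. There is a BAF $\cF=(A,\Att,\Sup)$ with
$\cA\subseteq A$ and $|\Sup|=2$ such that:
\begin{enumerate}[label=(\roman*),nosep]
\item for $\sigma\in\{\co,\gr,\stb\}$, the map $E\mapsto E\cap\cA$ is a bijection from
$\sigma(\cF)$ to $\sigma(D)$;
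\item for $\sigma\in\{\ad,\pr\}$, we have
$\sigma(D)=\{E\cap\cA\mid E\in\sigma(\cF),\ E\neq\emptyset\}$;
\item deleting the two supporting arguments leaves an AF that satisfies (ii) and
the stable case of (i).
\end{enumerate}
Moreover, $\cF$ can be chosen to meet either one of the following bounds.
\begin{enumerate}[label=(\alph*),nosep]
\item Given a basis of $D$ with $m$ arguments, $\cF$ has $O(n(n+m))$ arguments and is
computable in time polynomial in $n+m$.
\item $\cF$ has $O(2^{n/2}n^{-1/4})$ arguments, with an absolute implied constant.
\end{enumerate}
\end{theorem}

In particular, $\cF$ captures all five semantics for the labelling
$\lambda(x)=\{x\}\cap\cA$. The conclusions belonging to an extension $E$ are recovered
as $\Th(E\cap\cA)$.

\subsection{From Chains to BAFs}

Demands can enforce closure once there are tokens that declare an assumption absent.

\begin{example}
In Example~\ref{ex:train}, introduce conflicting tokens $x^0,x^1$ for each
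$x\in\{a,b,c\}$. Let a token $g$ demand each pair $\{x^0,x^1\}$ and the set
$\{a^0,b^0,c^1\}$. The models containing $g$ describe precisely the admissible sets.
But all of them are maximal: the model for $\{a\}$ contains $b^0$ and can never acquire
$b^1$. To allow growth, we record $\{a,b,c\}$ in a second copy of the gadget.
\end{example}

In general the gadget is a Boolean circuit. Our circuits have AND and OR gates of
unbounded fan-in, and NOT gates. The \emph{size} $|C|$ is the number of nodes, that
is, inputs and gates; wires are not counted. The inputs are the assumptions and
possibly some \emph{auxiliary} inputs. An \emph{evaluation on} $S\subseteq\cA$ sets exactly
the assumptions in $S$ to $1$, gives arbitrary values to the auxiliary inputs, and
computes the gates accordingly.

\begin{definition}\label{def:tower}
A \emph{recognizer} for $\cS\subseteq2^{\cA}$ is a circuit with an output gate $o$ such that
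the number of \emph{accepting} evaluations on $S$, those with $o=1$, is one if $S\in\cS$
and zero otherwise. A \emph{main recognizer} for $D$ is a recognizer for $\ad(D)$ with two
further gates $c,t$ which, in the accepting evaluation on $S$, have value $1$ iff
$S\in\co(D)$ and iff $S\in\stb(D)$, respectively.

Let $C_1,\dots,C_h$, with $h\ge2$, be recognizers for families
$\cS_1,\dots,\cS_h\subseteq\ad(D)$, where $C_1$ is a main recognizer. A \emph{chain} is a
sequence $S_1\subsetneq\dots\subsetneq S_k$ with $1\le k\le h$ and $S_j\in\cS_j$. The
recognizers form a \emph{tower} for $D$ if every chain whose last member is not preferred
can be prolonged by one further set.
\end{definition}

By giving every node one shared negation, we may assume that all gates are NOR
gates. This increases the size by at most a constant factor.

\begin{construction}\label{con:chain}
Given a tower of NOR circuits, let $\Theta$ have the following tokens: the
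assumptions; \emph{level-$j$ tokens} $v_j^0,v_j^1$ for each node $v$ of $C_j$; and $r_{a,j}$ for
$a\in\cA$ and $2\le j\le h$. Write $g_j=o_j^1$. Conflicts and demands are given by:
\begin{enumerate}[label=(L\arabic*),nosep]
\item For each node $v$ of $C_j$, we have $v_j^0\conf v_j^1$. Both tokens demand $\{g_j\}$, and
$g_j$ demands $\{v_j^0,v_j^1\}$.
\item For each gate $v$ of $C_j$ with set of predecessors $I$, we have $v_j^1\conf q_j^1$ for all
$q\in I$, and $v_j^0$ demands $\{q_j^1\mid q\in I\}$.
\item For $j\ge2$, the token $g_j$ demands $\{g_{j-1}\}$ and $\{r_{a,j}\mid a\in\cA\}$. For
$a\in\cA$, we have $a_{j-1}^1\conf a_j^0$, and $r_{a,j}$ demands $\{a_{j-1}^0\}$ and $\{a_j^1\}$.
\item For $a\in\cA$, each $a_j^1$ demands $\{a\}$, and $a$ demands $\{a_1^1,\dots,a_h^1\}$.
\end{enumerate}
Finally, let $w=c_1^1$, $y=g_2$ and $s=t_1^1$.
\end{construction}

For $S\in\cS_j$, let $V_j(S)$ be the set of tokens $v_j^i$ such that $v$ has value $i$ in the
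accepting evaluation of $C_j$ on $S$.

\begin{lemma}\label{le:models}
The non-empty models of $\Theta$ are exactly the sets
\[
S_k\ \cup\ \bigcup_{j=1}^kV_j(S_j)\ \cup\ \{r_{a,j}\mid 2\le j\le k,\ a\in R_j\},
\]
where $S_1\subsetneq\dots\subsetneq S_k$ is a chain and
$\emptyset\neq R_j\subseteq S_j\setminus S_{j-1}$. The tokens $w,y,s$ form a marking.
\end{lemma}

Thus preferred extensions of $\cF_\Theta$ come from chains that cannot be prolonged,
while complete and stable extensions come from chains of length one.

\begin{proposition}\label{prop:tower}
For every tower $C_1,\dots,C_h$ for $D$, the BAF $\cF_\Theta$ satisfies (i)--(iii) of
Theorem~\ref{th:main}. It has $O(|C_1|+\dots+|C_h|)$ arguments and is computable from the
tower in polynomial time.
\end{proposition}

\subsection{From ABA to Chains}

A basis makes admissibility, completeness and stability easy to verify. Preferred
sets need not be recognized at all, because $n+1$ levels accommodate any chain.

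\begin{proposition}\label{prop:basis}
From a basis with $m$ arguments one can compute, in polynomial time, a main
recognizer of size $O(n+m)$. Taking $n+1$ copies of it gives a tower for $D$.
\end{proposition}

For bound (b) we use only two levels, and we ignore how $D$ is presented. An
arbitrary family of sets can require $\Omega(2^{n/2})$ gates~\cite{Dancik96}. The families
that arise from ABA carry less information, because they are built from families
that are closed under pairwise intersections or unions. We rely on the following
count.

\begin{theorem}[Alekseev~\cite{Alekseev89}]\label{th:alekseev}
The number of families of subsets of an $\ell$-element set that are closed under
pairwise intersection is $2^{(1+o(1))\beta_\ell}$.
\end{theorem}

We cut such a family into small pieces and store only a short hash of each. The
circuit looks up the hash of the relevant piece, guesses the piece, and checks the guess.

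\begin{lemma}\label{le:lookup}
Let $\cS\subseteq2^{\cA}$ be closed under pairwise intersection or under pairwise union.
There is a circuit of size $O(\sqrt{\beta_n})$ with gates $\gate{ok}$ and $\gate{val}$ such that, for
every $S\subseteq\cA$, exactly one evaluation on $S$ has $\gate{ok}=1$, and in this evaluation
$\gate{val}=1$ iff $S\in\cS$.
\end{lemma}

\begin{proposition}\label{prop:small}
Every ABAF with $n$ assumptions has a tower consisting of two circuits of size
$O(\sqrt{\beta_n})$.
\end{proposition}

Theorem~\ref{th:main} follows from Propositions~\ref{prop:tower}, \ref{prop:basis}
and~\ref{prop:small}. The same method handles the variant of preferred semantics studied
in~\cite{LRTUW24}, which selects the $\subseteq$-maximal complete extensions. We denote it
by $\mc$.

\begin{proposition}\label{prop:mc}
In Theorem~\ref{th:main} one can also require
$\mc(D)=\{E\cap\cA\mid E\in\mc(\cF)\}$, provided that the map in (i) is only required to be
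onto for $\sigma=\co$.
\end{proposition}

\section{Limits of Bipolar Instantiations}\label{sec:limits}

We now ask whether Theorem~\ref{th:main} can be sharpened. The following bounds apply to
all labelled BAFs, however they are obtained.

\begin{theorem}\label{th:limits}\mbox{}
\begin{enumerate}[label=(\arabic*),nosep]
\item For each $\sigma\in\{\ad,\co,\pr,\stb\}$ and $n\ge2$, there is a flat ABAF with $n$
assumptions for which every labelled BAF capturing $\sigma$ has $\Omega(2^{n/2}n^{-1/4})$
arguments.
\item There is an ABAF for which every labelled BAF capturing both $\co$ and $\pr$ has at
least two support edges.
\item Let $D$ be the ABAF of Example~\ref{ex:train} and let $(\cF,\lambda)$ capture $\ad$. Then
$\{x\mid\lambda(x)\subseteq S\}\notin\ad(\cF)$ for some $S\in\ad(D)$. If $(\cF,\lambda)$ also captures
$\pr$, then $\lambda$ is injective neither on $\ad(\cF)$ nor on $\pr(\cF)$.
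\end{enumerate}
\end{theorem}

By (1), the worst-case number of arguments needed for $n$ assumptions is
$\Theta(2^{n/2}n^{-1/4})$. Capturing all five semantics of non-flat ABAFs thus costs only a
constant factor more than capturing the stable semantics of flat ones. By (3), the map
$S\mapsto\{x\mid\lambda(x)\subseteq S\}$ used in~\cite{UPRT24} has to be given up by any plain BAF
that captures admissibility. Part (2) rests on a dichotomy for BAFs with a single support.

\begin{lemma}\label{le:onesupport}
Let $\cF$ be a BAF with at most one support edge. Then $\cF$ has a least complete extension,
or every preferred extension of $\cF$ that contains a complete extension is itself complete.
\end{lemma}

\section{Discussion and Related Work}

The closest work is~\cite{UPRT24}, whose BAF semantics, based on deductive
support~\cite{BGTV10}, we use unchanged. The idea of forcing an argument into all complete
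extensions by an unattacked supporter appears in the hardness proofs of that paper. Its
instantiation has an advantage that ours lacks: every node is a derivation.

Lehtonen et al.~\cite{LRTUW24} remove redundant arguments from $\cF_D$ and obtain the bound
$2^n|\cL|$. They also show that, unless the polynomial hierarchy collapses, there is no
polynomial-size instantiation from which admissibility or completeness can be decided in
polynomial time. This is consistent with bound (a), since a basis can be exponentially
larger than $D$. The bipolar frameworks with collective relations of~\cite{BRU24}, developed
further in~\cite{BBBR26}, have the assumptions as their only nodes and need no projection.
Their size lies in the hyperedges. Theorem~\ref{th:main} shows how to trade these for
auxiliary arguments. Translations of collective attacks alone into AFs are studied
in~\cite{FB19}.

The expressive power of auxiliary arguments is well known. Dyrkolbotn~\cite{Dyrkolbotn14}
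uses them to enforce arbitrary sets of labellings under preferred and semi-stable
semantics. Hence the mere existence of an AF with prescribed preferred extensions, up to
projection, is not new. What we add is one graph for all five semantics, a construction that
does not solve any reasoning problem along the way, and tight bounds. Our guards are
variants of the clause gadget of Dimopoulos and Torres~\cite{DT96} and of the
self-attacking copies in the translations of Dvo\v{r}\'ak and Woltran~\cite{DW11}.

Lemma~\ref{le:lookup} combines three established tools with Alekseev's theorem: table lookup
with a square-root number of unbounded fan-in gates (see~\cite{Dancik96}), Lupanov's principle
of local coding~\cite{Lupanov65}, and linear hashing~\cite{CW79}. The proof of
Theorem~\ref{th:limits}(1) is a counting argument in the manner of Shannon~\cite{Shannon49}.

\section{Conclusion}

With auxiliary arguments, plain BAFs capture the five standard semantics of non-flat ABAFs
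with finitely many assumptions, up to the unavoidable empty extension. Two support edges
suffice and are needed in general, and the worst-case number of arguments is
$\Theta(2^{n/2}n^{-1/4})$.

Some questions remain. Bound (b) concerns representation size only: the construction
inspects all sets of assumptions, and we have not determined the leading constant. The ABAFs
behind the matching lower bound may have exponentially many rules. We also do not know
whether the factor $n$ in bound (a) can be removed, or whether the resulting graphs help
solvers in practice.

\appendix

\section{Proof Details of Section~\ref{sec:demands}}

\begin{proof}[Proof of Proposition~\ref{prop:demands}]
Only $u$ and $z$ give support, and they attack nothing. So $\{x\}$ is closed for every
attacker $x$, and a set defends an argument iff it attacks each of its attackers.

(admissible) Let $E$ be admissible and $M=E\cap P$. Then $E$ contains no guard. It does not
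contain $z$ either, since $z$ supports a guard. The set $M$ has no conflicting tokens. Let
$\delta=(x,H)\in\Delta$ with $x\in M$. Then $E$ attacks $d_\delta$ and does not contain a shadow of
$x$, so $H\cap M\neq\emptyset$. Hence $M$ is a model. If $E$ contains a shadow, it attacks
$s^\circ$, so $s\in M$. If $s\in M$, then $E$ attacks $x^\circ$ for each $x\neq s$, so it contains
exactly one of $x$ and $\hat x$. Finally, $u\in E$ implies $w\in M$ by closure. Thus
$E\in\{E_M^-,E_M\}$.

Conversely, for a model $M$ both $E_M^-$ and $E_M$ are closed and conflict-free. Attacks
between tokens and shadows are mutual, so they are countered. A token $x\in M$ counters
$x^\circ$ itself. The guard of a demand $(x,H)$ with $x\in M$ is attacked by $H\cap M$. The only
remaining attacks on these sets occur when $s\in M$. They come from $s^\circ$, which $s$
attacks, and from the guards $x^\circ$ with $x\neq s$, each of which is attacked by $x$ or $\hat x$.

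(complete) Let $E$ be admissible and $M=E\cap P$. Being conflict-free, $E$ defends nothing that
it attacks. We show that $\Gamma(E)\setminus E\subseteq\{u,z\}$.
\begin{itemize}[nosep]
\item To defend a guard, $E$ would have to attack it.
\item To defend a token $x\notin M$ with $x\neq s$, it must attack $x^\circ$. Then $\hat x\in E$, so $E$
attacks $x$.
\item If $s\notin M$, then $E$ does not attack $s^\circ$, so it defends neither $s$ nor any shadow.
\item If $s\in M$ and $\hat x\notin E$, then $x\in M$, so $E$ attacks $\hat x$.
\end{itemize}
The argument $u$ is always defended. The argument $z\notin E$ is defended iff $E$ attacks
$\hat y$, that is, iff $y\in M$. So $E$ is complete iff $u\in E$ and $y\notin M$. Equivalently,
$E=E_M$ with $w\in M$ and $y\notin M$.

(stable) A stable set is admissible, contains the unattacked $u$, and attacks $s^\circ$. So it
is some $E_M$ with $s\in M$. Conversely, let $s\in M$. By the marking, $u,\hat y\in E_M$, so $z$ is
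attacked. Tokens outside $M$ are attacked by their shadows, and shadows outside $E_M$ by their
tokens. All guards $x^\circ$ are attacked. The guard of $(x,H)$ is attacked by $H\cap M$ if
$x\in M$, and by $\hat x$ otherwise.

(preferred) For models $M,M'$ we have
\begin{equation}\label{eq:order}
E_M\subseteq E_{M'}\iff M\subseteq M'.
\end{equation}
From left to right, intersect with $P$. From right to left, the claim is clear if $s\notin M$;
if $s\in M$, then $M$ is maximal and $M=M'$. Since every admissible set is contained in some
$E_M$, the preferred extensions are the $E_M$ with $M$ maximal.

For $\cF_\Theta^-$, omit $u$ and $z$ from the arguments for $\ad$, $\stb$ and $\pr$.
\end{proof}

\section{Proof Details of Section~\ref{sec:main}}

\begin{proof}[Proof of Lemma~\ref{le:models}]
Let $M\neq\emptyset$ be a model. Every token is a level token or demands a set of level tokens.
So $M$ contains a level token and hence, by (L1), some $g_j$. By (L3), the indices $j$ with
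$g_j\in M$ form an interval $\{1,\dots,k\}$. For $j>k$, the model contains no level-$j$ token, and
therefore no $r_{a,j}$.

For $j\le k$, (L1) shows that $M$ assigns exactly one value to each node of $C_j$, and the value
$1$ to the output. By (L2), a gate has value $1$ iff none of its predecessors does. So these
values form an accepting evaluation on $S_j=\{a\mid a_j^1\in M\}$. Hence $S_j\in\cS_j$, and the
level-$j$ tokens in $M$ are $V_j(S_j)$. For $2\le j\le k$, the conflicts in (L3) give
$S_{j-1}\subseteq S_j$. The demands in (L3) say that $R_j=\{a\mid r_{a,j}\in M\}$ is a non-empty subset
of $S_j\setminus S_{j-1}$. By (L4), $M\cap\cA=S_1\cup\dots\cup S_k=S_k$. So $M$ has the stated form.
Conversely, every set of this form satisfies (L1)--(L4).

If $s\in M$, then $S_1$ is stable, hence complete and preferred. Therefore $w\in M$ and $k=1$, so
$y\notin M$. A model containing $M$ has the same first set $S_1$. Its chain also has length one,
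so it equals $M$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tower}]
Since $|C_j|\ge n$, there are $O(\sum_j|C_j|)$ tokens and demands. This gives the size bound, and
both constructions clearly take polynomial time.

We combine Proposition~\ref{prop:demands} with Lemma~\ref{le:models}. For a model $M$, the sets
$E_M$ and $E_M^-$ are empty iff $M$ is. Otherwise their intersection with $\cA$ is the last member
of the chain of $M$. For $S\in\ad(D)$, let $M_S=S\cup V_1(S)$. This is the unique model with chain
$(S)$, and it is non-empty because it contains $g_1$.

($\ad$) The last member of a chain is admissible, and each $S\in\ad(D)$ arises from $M_S$.

($\pr$) Let $M\neq\emptyset$ be a maximal model with chain $S_1,\dots,S_k$. If $S_k$ were not preferred,
the chain could be prolonged by some $S_{k+1}$. Adding $S_{k+1}$, $V_{k+1}(S_{k+1})$ and the tokens
$r_{a,k+1}$ with $a\in S_{k+1}\setminus S_k$ would give a larger model. Conversely, let $S\in\pr(D)$ and
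extend $M_S$ to a maximal model. The last member of its chain is admissible and contains $S$, so it
equals $S$.

($\co$, $\stb$) The models with $w\in M$ and $y\notin M$ are exactly the $M_S$ with $S\in\co(D)$. The
models with $s\in M$ are exactly the $M_S$ with $S\in\stb(D)$. This gives both bijections.

($\gr$) If $\co(D)=\emptyset$, then $\co(\cF_\Theta)=\emptyset$ and both grounded extensions are empty.
Otherwise $\cA\cap\bigcap_{S\in\co(D)}E_{M_S}=\bigcap_{S\in\co(D)}S$.

The arguments for $\ad$, $\pr$ and $\stb$ apply equally to $\cF_\Theta^-$, which proves (iii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:basis}]
Let $\cK$ be the basis. To compute $\cl(T)$, start from $T$ and add $a\in\cA$ whenever some
$(T'\vdash a)\in\cK$ has $T'$ inside the current set. The result is contained in $\cl(T)$ and is closed
by (B1), so it equals $\cl(T)$.

The recognizer has no auxiliary inputs. Let $\cK_p$ be the set of members of $\cK$ with conclusion
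$p$. For $\kappa=(T\vdash p)\in\cK$ and $a\in\cA$, introduce the gates
\[
\gate{in}_\kappa=\bigwedge_{b\in T}b,\qquad
\gate{att}_a=\bigvee_{\kappa\in\cK_{\overline a}}\gate{in}_\kappa,\qquad
\gate{hit}_\kappa=\bigvee_{b\in\cl(T)}\gate{att}_b,\qquad
\gate{def}_a=\bigwedge_{\kappa\in\cK_{\overline a}}\gate{hit}_\kappa,
\]
where empty conjunctions are true and empty disjunctions are false. Put
\begin{gather*}
o=\bigwedge_{a\in\cA}\bigwedge_{\kappa\in\cK_a}(\neg\gate{in}_\kappa\vee a)\ \wedge\
\bigwedge_{a\in\cA}\bigl(\neg a\vee(\neg\gate{att}_a\wedge\gate{def}_a)\bigr),\\
c=\bigwedge_{a\in\cA}(a\vee\neg\gate{def}_a),\qquad t=\bigwedge_{a\in\cA}(a\vee\gate{att}_a).
\end{gather*}
This circuit has $O(n+m)$ nodes. By (B1), the first part of $o$ holds on $S$ iff $S$ is closed.
Assume that it is. By (B2), $\gate{att}_a$ holds iff $S$ attacks $a$, so $\gate{hit}_\kappa$ holds iff $S$
attacks $\cl(T)$. For each $(T\vdash\overline a)\in\cK$, the set $\cl(T)$ is a closed attacker of $a$. By
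(B2), every closed attacker of $a$ contains one of these sets. Hence $\gate{def}_a$ holds iff $S$ defends
$a$. It follows that $o$, $c$ and $t$ are as required.

Now take $h=n+1$ copies. If the last member $S_k$ of a chain is not preferred, it has an admissible
proper superset. Then $k\le|S_k|+1\le n<h$, so this superset prolongs the chain.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:lookup}]
If $\cS$ is closed under unions, pass to the complements of its members and negate the inputs. So let
$\cS$ be closed under intersections. We may assume that $n$ is large, since for bounded $n$ a
disjunctive normal form has bounded size.

(hashing) Fix $Z\subseteq\cA$ of size $\ell=\lfloor n/5\rfloor$. Let $\cI$ be the set of all families of subsets of
$Z$ that are closed under pairwise intersection, viewed as vectors in $\mathbb F_2^{2^\ell}$. For each
$X\subseteq\cA\setminus Z$, the family
\[
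\cS_X=\{W\subseteq Z\mid X\cup W\in\cS\}
\]
belongs to $\cI$. Put $b=\lceil2\log_2|\cI|\rceil$. By Theorem~\ref{th:alekseev},
$b=O(\beta_\ell)=O(2^\ell/\sqrt n)$. A uniformly random linear map $\mathbb F_2^{2^\ell}\to\mathbb F_2^b$
identifies two given distinct vectors with probability $2^{-b}$. There are fewer than
$|\cI|^2\le2^b$ pairs of distinct members of $\cI$. So some linear map $\eta$ is injective on $\cI$.

(lookup) Put $Q=2^{n-\ell}b$, so that $Q=O(2^n/\sqrt n)=O(\beta_n)$. For large $n$ we have
$b\le2^{n-\ell}$ and thus $\sqrt Q\le2^{n-\ell}$. We can therefore partition $\cA\setminus Z$ into sets $U$ and $V$
with $|U|=\lceil\log_2\sqrt Q\rceil$. Then
\[
2^{|U|}\le2\sqrt Q\qquad\text{and}\qquad 2^{|V|}\,b=Q/2^{|U|}\le\sqrt Q .
\]
For each $X\subseteq U$, one AND gate $\gate{eq}^U_X$ over inputs and negated inputs tests whether
$S\cap U=X$. Define $\gate{eq}^V_Y$ for $Y\subseteq V$ and $\gate{eq}^Z_W$ for $W\subseteq Z$ likewise. The $i$-th bit
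of $\eta(\cS_{S\setminus Z})$ is computed by
\[
\bigvee_{Y\subseteq V}\Bigl(\gate{eq}^V_Y\wedge
\bigvee\bigl\{\gate{eq}^U_X\bigm| X\subseteq U,\ \eta(\cS_{X\cup Y})_i=1\bigr\}\Bigr),
\]
which takes $2\cdot2^{|V|}+1$ further gates. So all $b$ bits are obtained with
$O(n+2^{|U|}+2^{|V|}b)=O(\sqrt{\beta_n})$ nodes.

(decoding) Add auxiliary inputs $f=(f_W)_{W\subseteq Z}$. Let $\gate{ok}$ test that $f_W\wedge f_{W'}$ implies
$f_{W\cap W'}$ for all $W,W'\subseteq Z$, and that $\eta(f)$ equals the $b$ bits just computed. Each bit of
$\eta(f)$ is a parity of at most $2^\ell$ inputs and takes $O(2^\ell)$ gates. Put
$\gate{val}=\bigvee_{W\subseteq Z}(\gate{eq}^Z_W\wedge f_W)$. This part has
$O(4^\ell+b2^\ell)=O(2^{2n/5})=O(\sqrt{\beta_n})$ nodes.

Since $\eta$ is injective on $\cI$, we have $\gate{ok}=1$ iff $f=\cS_{S\setminus Z}$. In that case $\gate{val}=1$ iff
$S\cap Z\in\cS_{S\setminus Z}$, that is, iff $S\in\cS$.
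\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
Consider the following properties of a set $S\subseteq\cA$:
\begin{enumerate}[label=(P\arabic*),nosep]
\item $S$ is closed;
\item $S$ is conflict-free;
\item $S\subseteq\Gamma_D(S)$;
\item $\Gamma_D(S)\subseteq S$;
\item $S$ attacks every assumption outside $S$;
\item $S$ is a proper subset of an admissible set.
\end{enumerate}
Property (P1) is preserved by intersections. So are (P2) and (P6), which pass to subsets. Since
$\Gamma_D$ is monotone, (P3) is preserved by unions and (P4) by intersections. Property (P5) passes to
supersets and is thus preserved by unions.

Apply Lemma~\ref{le:lookup} to all six families, sharing the assumption inputs and keeping the
auxiliary inputs disjoint. On each $S$, exactly one evaluation makes all six gates $\gate{ok}$ true, and
in it the gates $\gate{val}$ report (P1)--(P6). To obtain $C_1$, let $o$ be the conjunction of all gates
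$\gate{ok}$ with (P1)--(P3), let $c$ be (P4), and let $t$ be (P5). This is a main recognizer. Adding the
negation of (P6) to the conjunction gives a recognizer $C_2$ for $\pr(D)$.

Chains of length two end in a preferred set. A chain consisting of one non-preferred set is
prolonged by a preferred superset, which exists because $\cA$ is finite. So $C_1,C_2$ is a tower.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Apply Proposition~\ref{prop:tower} to the tower of Proposition~\ref{prop:basis} for (a), and to the tower
of Proposition~\ref{prop:small} for (b). Note that $\sqrt{\beta_n}=\Theta(2^{n/2}n^{-1/4})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mc}]
We use towers with two further properties. Every level has a gate $c$ that tests completeness, and
every chain of complete sets whose last member is not in $\mc(D)$ can be prolonged by a complete set.

For (a), the tower of Proposition~\ref{prop:basis} has both properties, by the same bound on the length
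of chains. For (b), take three levels, recognizing $\ad(D)$, $\pr(D)\cup\mc(D)$ and $\pr(D)$. They are
built as in Proposition~\ref{prop:small}, with the additional property of being a proper subset of a
complete set, which passes to subsets. A chain that does not end in a preferred set has length at most
two and is prolonged by a preferred set. A chain consisting of one complete set outside $\mc(D)$ is
prolonged by a member of $\mc(D)$. Longer chains of complete sets end in $\mc(D)$, since a complete
preferred set is maximal complete.

Change Construction~\ref{con:chain} by taking a new token as $y$. It demands $\{c_1^0,\dots,c_h^0\}$, and
each $c_j^0$ demands $\{y\}$. The models are those of Lemma~\ref{le:models}, with $y$ added iff some member
of the chain is not complete. The tokens $w,y,s$ still form a marking. Prolonging a chain still enlarges
the model, so the arguments for $\ad$, $\pr$ and $\stb$ are unchanged.

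The complete extensions are now the $E_M$ whose chain consists of complete sets. Their restrictions to
$\cA$ are exactly the members of $\co(D)$, which settles $\co$ and $\gr$. By~\eqref{eq:order}, the chain of a
maximal complete extension cannot be prolonged by a complete set, so it ends in $\mc(D)$. Conversely,
for $S\in\mc(D)$ extend $E_{M_S}$ to a maximal complete extension. Its restriction to $\cA$ is complete and
contains $S$, so it equals $S$.
\end{proof}

\section{Proof Details of Section~\ref{sec:limits}}

\begin{proof}[Proof of Lemma~\ref{le:onesupport}]
We first show, for any BAF:
\begin{quote}
$(\ast)$ If $E$ is admissible, $x\in\Gamma(E)$ and $\cl(x)\subseteq E\cup\{x\}$, then $E\cup\{x\}$ is admissible.
\end{quote}
The set $E\cup\{x\}$ is closed and is defended by $E$. If $E$ attacked $x$, then $E$ would be a closed attacker
of $x$ and would have to attack itself. So $E$ does not attack $E\cup\{x\}$. If $x$ attacked $E\cup\{x\}$, then
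$E$ would attack $\cl(x)\subseteq E\cup\{x\}$, which we have just excluded. This proves $(\ast)$.

Starting from $\emptyset$, add defended arguments that give no support, one at a time, for as long as
possible. By $(\ast)$, the resulting set $G$ is admissible. By induction and monotonicity of $\Gamma$, it is
contained in every complete extension. If $\Gamma(G)=G$, then $G$ is the least complete extension.

Otherwise $\cF$ has a support $(z,w)$ and $z\in\Gamma(G)$. Then every complete extension contains $z$, and hence
$w$. Let $E$ be a preferred extension containing a complete one. Since $w\in E$, we have
$\cl(x)\subseteq E\cup\{x\}$ for all $x$. By $(\ast)$ and maximality, $E$ contains everything it defends.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:limits}]
In all ABAFs below, the contraries are distinct atoms outside $\cA$.

(1) Let $k=\lfloor n/2\rfloor$. For a non-empty family $\cS$ of $k$-element subsets of $\cA$, let $D_\cS$ have one rule
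with head $\overline a$ and body $S$ for each $S\in\cS$ and $a\in\cA\setminus S$. This ABAF is flat. Each $S\in\cS$
attacks exactly the assumptions outside $S$. So it is stable, and thus lies in $\sigma(D_\cS)$. A $k$-element set
outside $\cS$ attacks nothing and is attacked by every member of $\cS$, so it is not admissible. Hence $\cS$ is
the set of $k$-element members of $\sigma(D_\cS)$.

Consequently, a labelled BAF that captures $\sigma$ for $D_\cS$ determines $\cS$. The exception in
Definition~\ref{def:capture} is irrelevant here, as $k\ge1$. Up to renaming, the number of labelled BAFs with at
most $N$ arguments is at most
\[
\sum_{i=0}^N2^{2i^2+ni}\le2^{2N^2+nN+1}.
\]
There are $2^{\beta_n}-1$ choices of $\cS$. If $N$ arguments suffice for all of them, then
$2N^2+nN+2\ge\beta_n$, so $N=\Omega(\sqrt{\beta_n})$.

(2) Let $D$ have the assumptions $a,b,d,e,p,q,r$ and the rules
\begin{gather*}
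\overline a\leftarrow b,\qquad \overline b\leftarrow a,\qquad \overline d\leftarrow a,b,\qquad d\leftarrow e,\\
\overline q\leftarrow p,\qquad \overline q\leftarrow q,\qquad \overline p\leftarrow q,\qquad
\overline r\leftarrow q,\qquad q\leftarrow r.
\end{gather*}
No admissible set contains $q$, which attacks itself, or $r$, which derives $q$. A complete set contains the
unattacked $e$, and therefore $d$. It must then attack the closed set $\{a,b\}$, so it contains exactly one of $a$
and $b$. It does not contain $p$, since otherwise it would defend $r$: every closed attacker of $r$ contains $q$.

The sets $\{a,d,e\}$ and $\{b,d,e\}$ are indeed complete. Both are admissible. The first attacks neither of the
closed sets $\{a\}$ and $\{q\}$, so it defends none of $b,p,q,r$; the second is symmetric. Both remain admissible
when $p$ is added. Thus $\co(D)$ consists of two incomparable non-empty sets, neither of which is preferred.

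Suppose that $(\cF,\lambda)$ captures $\co$ and $\pr$ with at most one support edge. A least complete extension of
$\cF$ would be mapped to a least member of $\co(D)$, so there is none. Take $E\in\co(\cF)$ and a preferred extension
$E'\supseteq E$. Since $\lambda(E)\neq\emptyset$, the set $E'$ is non-empty. By Lemma~\ref{le:onesupport}, it is complete. So
$\lambda(E')\in\co(D)\cap\pr(D)$, a contradiction.

(3) Choose $E_a,E_b\in\ad(\cF)$ with $\lambda(E_a)=\{a\}$ and $\lambda(E_b)=\{b\}$. Their union is non-empty, closed, and
defends its members. Its label $\{a,b\}$ is not admissible in $D$, so the union is not conflict-free.

For the admissible set $S=\{a,b,c\}$, the set $\{x\mid\lambda(x)\subseteq S\}$ contains $E_a\cup E_b$ and is therefore not
admissible. Moreover, $E_a$ and $E_b$ extend to two different non-empty preferred extensions. If $\pr$ is captured,
both have the label $\{a,b,c\}$. So $\lambda$ is not injective on $\pr(\cF)$, nor on its superset $\ad(\cF)$.
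\end{proof}

\end{document}
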